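# Compact Reformulations of Two-Stage Conic Programs with Zero-One Uncertainties Can Require Doubly Exponential Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subramanyam, El Tonbari and Kim use a finite exact penalty to move zero-one uncertain parameters from the constraints of a two-stage conic program into its objective. We ask how small this penalty can be made if the second stage may first be rewritten. For every large $M$, we construct a second-order cone recourse problem with $M$ uncertain parameters, $O(M)$ variables and constraints, constant-size coefficients, complete recourse and losses in $[0,1]$. Every semidefinite reformulation of size at most $2^{M/8}$ that serves all first-stage decisions needs a penalty above $2^{2^M/3}$, even if it may overestimate the loss by $1/2$. At size $O(M2^M)$, a penalty of $1$ is exact. A variant with only relatively complete recourse has no finite exact penalty at size $2^{M/8}$, and a linear recourse problem of polynomial size needs a penalty above $M^M$ at that size. As a consequence, sample-independent relaxations of the 1-norm Wasserstein problem of size at most $2^{M/9}$ can remain inaccurate down to a doubly exponentially small radius. All bounds are unconditional.

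## 1 Motivation

Failures and switching events in networks are naturally modeled by a random vector $\xi\in\{0,1\}^M$. When such events are rare, data are scarce. Subramanyam, El Tonbari and Kim [1] therefore choose a first-stage decision $x$ from a compact convex set $\mathcal X$ against the worst distribution in a Wasserstein ball. With fixed recourse and certain costs, their second-stage loss is

$$\mathcal Q(x,\xi)=\inf\{q^\top y:\ y\in\mathcal Y,\ Wy\ge T\xi+h(x)\},\tag{1}$$

where $\mathcal Y$ is a proper cone. A central step of their method replaces $\xi$ by a penalized continuous copy:

$$\mathcal Q^\rho(x,\xi)=\inf\{q^\top y+\rho\|z-\xi\|_1:\ y\in\mathcal Y,\ z\in[0,1]^M,\ Wy\ge Tz+h(x)\}.\tag{2}$$

Since $\xi$ is binary, $\|z-\xi\|_1=e^\top z+(e-2z)^\top\xi$. The uncertainty now appears only in the objective, and (2) can be dualized without bilinear terms.

The problem has *complete recourse* if $Wy^+>0$ for some $y^+\in\operatorname{int}\mathcal Y$. Under this assumption and a bounded loss, some finite $\rho$ is *exact*, meaning that $\mathcal Q^\rho=\mathcal Q$ [1, Theorem 3].

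The magnitude of $\rho$ matters for two reasons. It is a coefficient that a solver must handle, and it controls the error of the continuous relaxation at small Wasserstein radii. A large value, however, may only reflect poor modeling.

**Example 1.** For $K\ge1$, the loss $\min\{y\ge0:y\ge1-K(1-\xi)\}$ requires $\rho\ge K$. On $\{0,1\}$ it equals $\min\{y\ge0:y\ge\xi\}$, for which $\rho=1$ is exact.

Any loss with values in $[0,1]$ changes by at most $1$ when one component of $\xi$ is flipped. One might therefore hope that auxiliary variables and valid inequalities always bring $\rho$ down to a moderate value. We show that this can require exponential size.

## 2 Formulation-Independent Penalty Parameters

### 2.1 Reformulations and their size

A convex set has *size* $r$ if it is an affine image of the solution set of one $r\times r$ linear matrix inequality. Linear equations are free, and coefficients are arbitrary reals. A linear inequality contributes $1$ to the size, and a three-dimensional second-order cone contributes $2$.

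**Definition 1.** A convex set $\mathcal C\subseteq\mathcal X\times\mathbb R\times\mathbb R^M$ is a *$\rho$-reformulation* of $\mathcal Q$ if it satisfies two conditions.

- **(R1)** Every $(x,a,b)\in\mathcal C$ satisfies $a+b^\top\xi\ge\mathcal Q(x,\xi)$ for all $\xi\in\{0,1\}^M$.
- **(R2)** Whenever $\mathcal Q(x,\xi)\le0$, some $(x,a,b)\in\mathcal C$ has $\|b\|_\infty\le\rho$ and $a+b^\top\xi\le1/2$.

It is *exact* if $\mathcal Q(x,\xi)=\inf\{a+b^\top\xi:(x,a,b)\in\mathcal C,\ \|b\|_\infty\le\rho\}$ for all $x$ and $\xi$.

The definition refers only to the function $\mathcal Q$. Given *any* conic program that computes $\mathcal Q$, an exact penalty (2) yields an exact $\rho$-reformulation, with $a=q^\top y+\rho e^\top z$ and $b=\rho(e-2z)$. The indicator form in [1, Corollary 2] is covered by $b=\rho f(y)$; its parameter is the penalty times a bound on $f$ at optimal solutions. Integer second-stage variables are excluded, since they prevent dualization.

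Two simple upper bounds set the scale.

**Proposition 1 (Upper bounds).**

(i) If $0\le\mathcal Q\le1$ and the second-stage constraints, together with $x\in\mathcal X$, have size $L$, then $\mathcal Q$ has an exact $1$-reformulation of size $O(2^ML)$.

(ii) Suppose that (1) is bounded and has complete recourse, that $\mathcal Y$ is given by a linear matrix inequality, and that the data are rational with total bit length $L$. Then some $\rho\le2^{2^{\operatorname{poly}(L)}}$ is exact. If $\mathcal Y$ is given by linear inequalities, some $\rho\le2^{\operatorname{poly}(L)}$ is exact.

**Proof.** See Appendix A.

### 2.2 Contributions

Earlier work on exact penalties treats a fixed formulation. Subramanyam [2] develops (2) for robust optimization. Lefebvre and Subramanyam [3] correct a closed-form multiplier from that paper and show that polynomial bit length suffices for bounded mixed-integer linear problems. Related results cover mixed-integer quadratic and convex programs [4, 5], and verifying big-M constants is hard in bilevel optimization [6]. Doubly exponential numbers are known to occur in particular semidefinite programs [7] and sum-of-squares proofs [8]. None of this rules out a better formulation.

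Lower bounds for all formulations come from factorizations of slack matrices [9, 10, 11, 12]. Kothari and Lin [13], OpenAI [14], and Pelleriti and Pokutta [15] recently proved exponential or nearly exponential bounds of this kind for semidefinite programs. Closest in form to our matrices are the shifted Hamming matrices of [15] and those of Hrubeš [16], who relates very small shifts to circuit complexity. The bounds in [13, 15] weaken as the shift shrinks relative to the largest entry, and [14] treats a fixed shift. In our main example this ratio is doubly exponentially small. We know of no published formulation-independent lower bound on the penalty in (2).

Our contributions are the following.

1. For second-order cone recourse, we show that every reformulation of size at most $2^{M/8}$ can require a doubly exponential penalty. By Proposition 1, neither the doubly exponential growth nor the exponential size threshold can be improved in kind.
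2. We show that complete recourse cannot be weakened to relatively complete recourse in [1, Theorem 3], even after a reformulation of that size.
3. For linear recourse of polynomial size, we prove a lower bound of $M^M$ against the same class of reformulations.
4. We deduce that the convergence of lift-and-project approximations as the radius vanishes can set in only at doubly exponentially small radii.

The proofs borrow several ideas. Repeated squaring goes back to Khachiyan (see [7]), and the use of semialgebraic selections in a lift follows Scheiderer [17]. The linear case adapts Grigoriev's functional for Tseitin systems [18]. It also uses a smoothing lemma of the type found in [13, 14, 15], which we prove in the form needed.

Section 3 states the lower bounds, and Section 4 applies them to Wasserstein relaxations. The proofs are in the appendices.

**Notation.** We write $[M]=\{1,\dots,M\}$, $e$ for the vector of ones and $e_j$ for a unit vector. Matrix norms are Frobenius norms unless marked otherwise. A *psd factorization of order $r$* of a possibly infinite matrix writes its entries as $\operatorname{tr}(A_iB_j)$, with $A_i$ and $B_j$ positive semidefinite of order $r$. Throughout,

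$$\Delta(\xi',\xi)=\rho\|\xi'-\xi\|_1-\tfrac12 .$$

## 3 Lower Bounds on the Penalty Parameter

All our bounds use the following two lemmas.

**Lemma 1 (Slack matrix).** Let $s$ and $t$ range over arbitrary index sets. Let $\ell_{\xi',s}$ be linear functions and $x^{\xi,t}\in\mathcal X$ be decisions such that

$$\mathcal Q(\cdot,\xi')\ge1-\ell_{\xi',s}\ \text{ on }\mathcal X,\qquad \mathcal Q(x^{\xi,t},\xi)\le0 .$$

If $\mathcal Q$ has a $\rho$-reformulation of size $r$, then the matrix

$$S(\xi',s;\xi,t)=\ell_{\xi',s}(x^{\xi,t})+\Delta(\xi',\xi)$$

has a psd factorization of order $r+2M+2$.

**Lemma 2 (Rank obstruction).** Let $Z$ be a square matrix indexed by $\Pi\subseteq\{0,1\}^M$ with nonnegative diagonal. If $|Z-\Delta|<2^{-M-1}$ off the diagonal, then $\operatorname{rank}Z\ge|\Pi|-M-1$.

**Proofs.** See Appendix A.

When $\xi'=\xi$, the term $\Delta$ is negative, and only the first term keeps $S$ nonnegative. From a small factorization of $S$ we will build a low-rank matrix of squared norms that nearly equals $\Delta$ off the diagonal. Lemma 2 forbids such a matrix.

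### 3.1 Second-order cone recourse

Identify $p\in\mathbb R^3$ with the quadratic

$$p(s)=p_1\frac{(1-s)^2}{4}+p_2\frac{1-s^2}{2}+p_3\frac{(1+s)^2}{4}.$$

The three basis polynomials are nonnegative on $[-1,1]$. The vector $e$ represents $1$, and $d=(-1,0,1)$ represents $s$. The quadratics that are nonnegative on $\mathbb R$ form the rotated second-order cone $\mathcal S=\{p:p_1,p_3\ge0,\ p_1p_3\ge p_2^2\}$.

The first stage chooses two quadratic curves for each component:

$$\mathcal X=\{x:\ x_{j,k}\in\mathcal S,\ x_{j,k}\le4e\ \text{ for } j\in[M],\ k\in\{0,1\}\}.$$

The parameter $\xi_j$ selects one of them. The second stage places lines with a common slope $\lambda$ below the selected curves:

$$p_{j,k}+\mu_je+\lambda d\ \le\ x_{j,k}+|\xi_j-k|\,e,\qquad p_{j,k}\in\mathcal S,\qquad j\in[M],\ k\in\{0,1\}.\tag{3}$$

Here $|\xi_j-k|$ stands for $\xi_j$ or $1-\xi_j$, so (3) is affine in $\xi$. For $c>0$, define the proper cone

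$$\mathcal K_c=\{w\in\mathbb R_+^{M+2}:\ w_1\ge cw_0,\ \ w_0w_{i+1}\ge w_i^2\ \text{ for } i\in[M]\}.$$

Its projection onto $(w_0,w_{M+1})$ is $\{w_0\ge0,\ w_{M+1}\ge c^{2^M}w_0\}$. The loss is

$$\mathcal Q(x,\xi)=\inf\Big\{u_{M+1}:\ u\in\mathcal K_2,\ v\in\mathcal K_{1/2},\ v_0\ge1,\ u_0+\sum_j\mu_j\ge v_{M+1},\ (3)\Big\}.\tag{4}$$

After splitting $\mu$ and $\lambda$ into nonnegative parts, (4) has the form (1). It has $O(M)$ variables, $O(M)$ linear and three-dimensional conic constraints, and constant-size coefficients. Put $\Gamma=2^{2^M}$.

**Theorem 1 (Doubly exponential penalty).** Let $M$ be sufficiently large. Problem (4) has complete recourse, its loss lies in $[0,1]$, and $\rho=\Gamma$ is exact. Every $\rho$-reformulation of this loss of size at most $2^{M/8}$ has $\rho>\Gamma^{1/3}$.

**Proof.** See Appendix A.

Recourse is *relatively complete* if the second stage is feasible for all $x\in\mathcal X$ and all $\xi$. Consider the variant

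$$\mathcal Q_\infty(x,\xi)=\inf\Big\{1-\theta_1:\ \theta_1\le1,\ \theta_1^2\le\theta_2,\ \theta_2^2\le\sum_j\mu_j,\ (3)\Big\}.\tag{5}$$

**Theorem 2 (No finite penalty).** Let $M$ be sufficiently large. Problem (5) has relatively complete recourse, and its loss lies in $[0,1]$. For no finite $\rho$ does $\mathcal Q_\infty$ have an exact $\rho$-reformulation of size at most $2^{M/8}$.

**Proof.** See Appendix A.

**Remark 1 (Monotone failures).** Replace $|\xi_j-k|$ in (3) by $1-\xi_{j,k}$, using $2M$ parameters. Then failures only tighten constraints, as in [1, Proposition 1]. The restriction $\xi_{j,1}=1-\xi_{j,0}$ recovers the original loss and turns a $\rho$-reformulation into a $2\rho$-reformulation. Both theorems therefore hold for monotone losses, with the bound of Theorem 1 halved.

### 3.2 Linear recourse

Repeated squaring is not available in a linear program, so the linear case needs a different instance.

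**Theorem 3 (Exponential penalty for linear recourse).** For every sufficiently large even $M$, there is a linear recourse problem of bit length $M^{O(1)}$ with $\mathcal X$ a unit cube, complete recourse and loss in $[0,1]$, such that every $\rho$-reformulation of size at most $2^{M/8}$ has $\rho>M^M$.

**Proof.** See Appendix B.

### 3.3 Summary and comparison

Table 1 compares the three instances.

**Table 1.** Penalty parameters for the three losses.

| Recourse | Given formulation | Any reformulation of size $\le2^{M/8}$ | Size $2^M\operatorname{poly}(M)$ |
|---|---|---|---|
| Linear, complete | $2^{\operatorname{poly}(M)}$ is exact | $\rho>M^M$ | $1$ is exact |
| Second-order cone, complete | $2^{2^M}$ is exact | $\rho>2^{2^M/3}$ | $1$ is exact |
| Second-order cone, relatively complete | none is exact | none is exact | $1$ is exact |

## 4 Lift-and-Project Approximations

Take the 1-norm as the underlying metric, and suppose that all training samples equal $\hat\xi$. A *sample-independent relaxation* is a convex set $\mathcal R$ of pairs $(z,g)$, where $z\in[0,1]^M$ and $g$ is an affine function of $x$, such that

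$$\sup\{g(x):(\xi,g)\in\mathcal R\}\ge\mathcal Q(x,\xi)\qquad\text{for all }x\in\mathcal X,\ \xi\in\{0,1\}^M.$$

It bounds the worst-case expected loss at radius $\varepsilon$ from above by

$$v_{\mathcal R}(x,\hat\xi,\varepsilon)=\inf_{\alpha\ge0}\Big\{\alpha\varepsilon+\sup_{(z,g)\in\mathcal R}\big[g(x)-\alpha\|z-\hat\xi\|_1\big]\Big\}.$$

The approximations of [1, Section 4] take this form once the transport cost, which is affine on the cube, is substituted into the objective. Starting from a polynomial-size description, level $t$ of the linear or semidefinite Lovász–Schrijver hierarchy has size $M^{O(t+1)}$. The next result thus covers all levels up to a constant multiple of $M/\log M$.

**Corollary 1 (Slow convergence in the radius).** Let $M$ be sufficiently large, and let $\mathcal R$ be a sample-independent relaxation of (4) of size at most $2^{M/9}$. There exist $x\in\mathcal X$ and $\hat\xi$ such that, for every $\varepsilon\ge\Gamma^{-1/3}$, the worst-case expected loss is at most $\varepsilon$, whereas $v_{\mathcal R}(x,\hat\xi,\varepsilon)\ge1/2$.

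**Proof.** See Appendix A.

Independence of the sample is essential. The valid inequality $\mathcal Q(x,\xi)\le\mathcal Q(x,\hat\xi)+\|\xi-\hat\xi\|_1$ gives the bound $\varepsilon$ at the pair found in the proof. A single sample-dependent cut can therefore achieve what no sample-independent relaxation of size $2^{M/9}$ can.

## 5 Conclusions

Exact penalties for zero-one uncertainties are finite under complete recourse, but compact reformulation cannot in general make them moderate. In the worst case they are exponential for linear recourse and doubly exponential for second-order cone recourse.

The results have two limits. First, they concern reformulations that serve every decision and scenario. They do not bound a multiplier tuned to preserve one optimal value, which is the aim of [1, Theorem 4]. Second, our instances are constructed, and their losses are very steep in $x$. We make no claim about power flow or network design models.

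Removing the first stage altogether meets a known obstacle. A zero-one valued loss with a Boolean formula of size $L$ has an $L$-reformulation of size $O(L+M)$: read "and" as a minimum and "or" as a sum, and dualize. A superpolynomial bound for such a loss, if it is computable in polynomial time, would separate $\mathsf P$ from nonuniform $\mathsf{NC}^1$; compare [16].

## Appendix A. Proofs

**Proof of Proposition 1.** (i) Introduce a feasible second-stage vector $y^\xi$ for every $\xi$, and impose $a+b^\top\xi\ge q^\top y^\xi$. For any $\hat\xi$, the function $\mathcal Q(x,\hat\xi)+\|\xi-\hat\xi\|_1$ is affine in $\xi$ on the cube, has slopes $\pm1$, and majorizes $\mathcal Q(x,\cdot)$. This gives exactness.

(ii) Take $y^+\in\mathcal Y$ with $Wy^+\ge e$, and let $\bar T=\max_{i,j}|T_{ij}|$. If $(y,z)$ is feasible in (2), then $y+\bar T\|z-\xi\|_1y^+$ is feasible in (1). Hence $\rho=\bar T\,|q^\top y^+|$ is exact. A feasible linear matrix inequality of bit length $L$ has a solution of norm at most $2^{2^{\operatorname{poly}(L)}}$ [7]. For linear inequalities, Cramer's rule gives $2^{\operatorname{poly}(L)}$. ∎

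We use the following standard form of conic duality.

**(D)** If $\mathcal W=\{w:Y(w)\succeq0\}$ is nonempty and $Y$ has order $r$, there is an affine matrix map $Y'$ of order $r+1$, positive semidefinite on $\mathcal W$, with the following property. An affine function is nonnegative on $\mathcal W$ if and only if it equals $\operatorname{tr}(AY'(w))$ on the affine hull of $\mathcal W$ for some $A\succeq0$.

To see this, restrict $w$ to the affine hull and compress $Y$ to its range at a relative interior point. Slater's condition then holds. Append a diagonal entry $1$ to absorb constants.

**Proof of Lemma 1.** For each column $(\xi,t)$, take $(x,a,b)$ from (R2) with $x=x^{\xi,t}$, together with a preimage $w$ in the lift. Then

$$S=\big[a+b^\top\xi'-1+\ell_{\xi',s}(x)\big]+\big[\tfrac12-a-b^\top\xi\big]+\sum_j|\xi_j'-\xi_j|\,\big(\rho-(1-2\xi_j)b_j\big).$$

By (R1), the first bracket is nonnegative on $\mathcal C$. By (D), it equals $\operatorname{tr}(A_{\xi',s}Y'(w))$. The second bracket is a nonnegative function of the column alone. Since $|\xi_j'-\xi_j|=\xi'_j(1-\xi_j)+(1-\xi'_j)\xi_j$, the last sum consists of $2M$ nonnegative rank-one terms. ∎

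**Proof of Lemma 2.** The diagonal of $Z-\Delta$ is at least $1/2$, so $Z-\Delta$ is strictly diagonally dominant and has rank $|\Pi|$. The matrix $\Delta$ is affine in $\xi'$, so its rank is at most $M+1$. ∎

For $0<\delta\le1/(4M)$, define

$$\mathcal H_0=\{s\in[-1,1]^M:e^\top s=0\},\qquad \mathcal H_\delta=\{t\in[-1,1]^M:e^\top t=-\delta\}.$$

The next lemma is the core of Theorems 1 and 2.

**Lemma 3.** There is an absolute constant $C$ with the following property. Let $M$ be sufficiently large, $\rho\ge1$, $K\ge0$ and $M\le r\le2^{M/7}$. If the matrix

$$S(\xi',s;\xi,t)=K\sum_{j:\,\xi'_j=\xi_j}(s_j-t_j)^2+\Delta(\xi',\xi),\qquad s\in\mathcal H_0,\ t\in\mathcal H_\delta,\tag{6}$$

has a psd factorization of order $r$, then $\rho\delta\ge2^{-Cr^5}$.

**Proof.** *Step 1: column factors of bounded variation.* Keep the row factors $A(\xi',s)$. Replace each column factor $B(\xi,t)$ by the unique positive semidefinite matrix of least norm that reproduces its column. Put $X=A^{1/2}$ and $Y=B^{1/2}$, so that

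$$S=\|X(\xi',s)\,Y(\xi,t)\|^2 .$$

The equations defining $B(\xi,t)$ are consistent. They therefore reduce to at most $r^2$ equations $\operatorname{tr}(A_iB)=S_i(t)$, where the $A_i$ form a basis of the span of the row factors. Each $S_i$ is quadratic in $t$.

Fix $\xi$, an affinely parametrized segment $t(\tau)$ in $\mathcal H_\delta$, and a linear functional $\ell$. Put $\phi(\tau)=\ell(Y(\xi,t(\tau)))$. For any level $c$, the inequality $\phi(\tau)>c$ holds if and only if there exist $Y$ and $U$ such that

- $Y=U^\top U$, $\ell(Y)>c$, and $\operatorname{tr}(A_iY^2)=S_i(t(\tau))$ for all $i$;
- every $V$ with $\operatorname{tr}(A_iV^\top V)=S_i(t(\tau))$ for all $i$ satisfies $\|V^\top V\|^2\ge\|Y^2\|^2$.

This formula has one free variable, two quantifier blocks of $O(r^2)$ variables, and $O(r^2)$ polynomials of degree at most four.

By quantifier elimination [19], consider any formula with one free variable, two blocks of $k$ variables, and $k$ polynomials of bounded degree with arbitrary real coefficients. It is equivalent to a quantifier-free formula whose polynomials have number and degree $k^{O(k^2)}$. Hence $\{\phi>c\}$ is a union of at most $D=2^{O(r^5)}$ intervals, and $\phi$ crosses each level at most $2D$ times. Integrating over the levels gives

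$$|\phi|\le1\text{ on the segment}\quad\Longrightarrow\quad\phi\text{ has total variation at most }4D.\tag{7}$$

*Step 2: a base point at which the factors nearly agree.* Let $R=\lfloor1/(2M\delta)\rfloor\ge1/(4M\delta)$. Draw independent $\sigma_{jk}$ uniformly from $\{0,\delta,\dots,(R-1)\delta\}$, and set

$$s=\sum_{j<k}\sigma_{jk}(e_j-e_k),\qquad F_j(\xi',\xi)=X(\xi',s)\,Y(\xi,s-\delta e_j).$$

Since $\|s\|_\infty\le1/2$, the arguments lie in $\mathcal H_0$ and $\mathcal H_\delta$. By (6),

$$\|F_j(\xi',\xi)\|^2=\Delta(\xi',\xi)\le\rho M\qquad\text{whenever }\xi'_j\ne\xi_j.\tag{8}$$

Suppose that $\xi'$ and $\xi$ differ in both coordinates $j<k$. Condition on all the random numbers except $\sigma=\sigma_{jk}$, and write $s=s(\sigma)$. For $\tau\in[0,R\delta]$, put

$$t(\tau)=s(\tau)-\delta e_j,\qquad F(\sigma,\tau)=X(\xi',s(\sigma))\,Y(\xi,t(\tau)).$$

Then $F_j=F(\sigma,\sigma)$ and $F_k=F(\sigma,\sigma+\delta)$. The vector $s(\sigma)-t(\tau)$ is supported on $\{j,k\}$, so $\|F(\sigma,\tau)\|^2\le\rho M$ for *all* $\sigma$ and $\tau$.

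Consider the space of bounded functions of the form $\tau\mapsto\ell(Y(\xi,t(\tau)))$, with the supremum norm. It has dimension at most $r^2$ and does not depend on $\sigma$. Take an Auerbach basis $(\phi_i)$, that is, a basis of unit vectors whose coefficient functionals also have norm one. Each entry of $F(\sigma,\cdot)$ lies in this space, with coefficients at most $\sqrt{\rho M}$ in absolute value. Thus

$$\|F_j-F_k\|\le r\sqrt{\rho M}\,\sum_i|\phi_i(\sigma)-\phi_i(\sigma+\delta)|.$$

By (7), the mean of the right-hand side over $\sigma$ is at most $4Dr^3\sqrt{\rho M}/R$.

Sum this bound over the at most $4^MM^2$ choices of $(\xi',\xi,j,k)$. Since $M\le r$, there is a single $s$, fixed from now on, such that

$$\|F_j(\xi',\xi)-F_k(\xi',\xi)\|\le\eta\sqrt\rho\qquad\text{whenever }\xi'_j\ne\xi_j\text{ and }\xi'_k\ne\xi_k,\tag{9}$$

where $\eta=2^{O(r^5)}\delta$.

*Step 3: gluing.* Choose $m$ with $r^2<2^m\le2r^2$, and write scenarios as $(\omega,\pi)\in\{0,1\}^m\times\{0,1\}^{M-m}$. For each $\pi'$, the $2^m$ matrices $X((\omega,\pi'),s)$ are linearly dependent. Hence one of them is a combination of the others with coefficients in $[-1,1]$.

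By the pigeonhole principle, there are a fixed $\omega_0$ and a set $\Pi$ of at least $2^{M-2m}$ vectors $\pi'$ for which

$$X((\omega_0,\pi'),s)=\sum_{\omega\ne\omega_0}\gamma_\omega(\pi')\,X((\omega,\pi'),s),\qquad|\gamma_\omega(\pi')|\le1.\tag{10}$$

Let $j(\omega)\le m$ be a coordinate in which $\omega$ differs from $\omega_0$. For $\pi',\pi\in\Pi$, define

$$G(\pi',\pi)=\sum_{\omega\ne\omega_0}\gamma_\omega(\pi')\,F_{j(\omega)}\big((\omega,\pi'),(\omega_0,\pi)\big),\qquad Z(\pi',\pi)=\|G(\pi',\pi)\|^2.$$

We can write $G=\sum_{j\le m}C_j(\pi')Y_j(\pi)$ with $r\times r$ matrices $C_j$ and $Y_j$. Expanding the square shows that $\operatorname{rank}Z\le m^2r^2$.

If $\pi'\ne\pi$, choose a coordinate $k>m$ in which they differ. By (9), replacing every $F_{j(\omega)}$ by $F_k$ changes $G$ by at most $2^m\eta\sqrt\rho$. By (10), the result of this replacement is $F_k((\omega_0,\pi'),(\omega_0,\pi))$. Together with (8), this gives

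$$\big|Z(\pi',\pi)-\Delta((\omega_0,\pi'),(\omega_0,\pi))\big|\le\rho\big(2^{m+1}\sqrt M\,\eta+4^m\eta^2\big).$$

Suppose that $\rho\delta<2^{-Cr^5}$ with $C$ large. Then the right-hand side is below $2^{-M-1}$, and Lemma 2 gives $2^{M-2m}\le m^2r^2+M+1$. Hence $2^M=O(M^2r^6)$, which contradicts $r\le2^{M/7}$. ∎

**Proof of Theorem 1.** Let $V(x,\xi)$ be the supremum of $\sum_j\mu_j$ subject to (3), so that $\mathcal Q=\max\{0,1-\Gamma V\}$. The choice $p=x$, $\mu=0$, $\lambda=0$ shows that $V\ge0$. Hence $\mathcal Q\in[0,1]$.

For complete recourse, take interior points $p$ and $v$, make every $\mu_j$ very negative, and take an interior point $u$ with $u_0$ large.

For exactness, take a feasible point for the copy $z$. Lower each $\mu_j$ by $|z_j-\xi_j|$, raise $u_0$ by $\|z-\xi\|_1$, and adjust the rest of $u$. This gives a feasible point for $\xi$ at an additional cost of at most $\Gamma\|z-\xi\|_1$.

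For the lower bound, let $s\in\mathcal H_0$. Evaluate constraint $(j,\xi'_j)$ of (3) at $s_j$ and sum over $j$. The slope $\lambda$ cancels, leaving

$$V(x,\xi')\le\sum_jx_{j,\xi'_j}(s_j).\tag{11}$$

For $t\in\mathcal H_\delta$, define $x^{\xi,t}\in\mathcal X$ by $x_{j,\xi_j}=(\cdot-t_j)^2$ and $x_{j,1-\xi_j}=0$. The choice

$$\lambda=2\delta/M,\qquad\mu_j=-\lambda t_j-\lambda^2/4,\qquad p_{j,\xi_j}=(\cdot-t_j-\lambda/2)^2,\qquad p_{j,1-\xi_j}=0$$

satisfies (3), because $\mu_j+\lambda\le2\lambda\le1$. Therefore

$$V(x^{\xi,t},\xi)\ge\lambda\delta-M\lambda^2/4=\delta^2/M.\tag{12}$$

Take $\delta=\sqrt{M/\Gamma}$. By (11) and (12), Lemma 1 applies, and its slack matrix is (6) with $K=\Gamma$.

Suppose that a reformulation of size at most $2^{M/8}$ has parameter at most $\Gamma^{1/3}$. It is then also a $\rho$-reformulation for $\rho=\Gamma^{1/3}$. Lemma 3 yields

$$\sqrt M\,2^{-2^M/6}\ge2^{-C2^{5M/7}},$$

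which is false for large $M$. ∎

**Proof of Theorem 2.** Since $V\ge0$, problem (5) is always feasible, and $\mathcal Q_\infty=\max\{0,1-V^{1/4}\}$. For small $\beta>0$, put

$$\mathcal Q'=\frac4\beta\,(\mathcal Q_\infty-1+\beta),\qquad\delta=\sqrt M\beta^2 .$$

Concavity gives $V^{1/4}\le3\beta/4+V/(4\beta^3)$, and so $\mathcal Q'\ge1-V/\beta^4$. By (12), $\mathcal Q'(x^{\xi,t},\xi)\le0$.

An exact $\rho$-reformulation of $\mathcal Q_\infty$ rescales to a $(4\rho/\beta)$-reformulation of $\mathcal Q'$ of the same size. We may assume that $\rho\ge1$. Lemmas 1 and 3, with (11) and $K=\beta^{-4}$, give $4\rho\sqrt M\beta\ge2^{-Cr^5}$, where $r$ does not depend on $\beta$. Letting $\beta\to0$ gives a contradiction. ∎

**Proof of Corollary 1.** Let $\mathcal C$ consist of all $(x,a,b)$ with $x\in\mathcal X$ and $a+b^\top z\ge g(x)$ for all $(z,g)\in\mathcal R$. This set satisfies (R1). By (D), its size is at most $2^{M/9}+O(M)$.

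Let $\varepsilon_0=\Gamma^{-1/3}$, and suppose that $v_{\mathcal R}(x,\hat\xi,\varepsilon_0)<1/2$ whenever $\mathcal Q(x,\hat\xi)=0$. For such a pair, choose $\alpha$ achieving a value below $1/2$, and let $\sigma$ be the inner supremum. Since $\sigma\ge\mathcal Q(x,\hat\xi)=0$, we have $\sigma\le1/2$ and $\alpha\le\Gamma^{1/3}$. The affine function $\sigma+\alpha\|z-\hat\xi\|_1$ then verifies (R2) with $\rho=\Gamma^{1/3}$, contradicting Theorem 1.

Hence some pair with zero loss has $v_{\mathcal R}\ge1/2$ at $\varepsilon_0$, and therefore at every larger radius. A distribution within distance $\varepsilon$ of the point mass at $\hat\xi$ puts mass at most $\varepsilon$ elsewhere. Its expected loss is thus at most $\varepsilon$. ∎

## Appendix B. The linear recourse instance

Fix a large constant $C_0$ and then a larger integer $C_1$. Let $M$ be even and large in terms of both, and put

$$H=\lceil C_0M\log_2M\rceil,\qquad n=2^H,\qquad m=M^{C_1}.$$

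We write $a\lesssim b$ if $a\le M^{O(M)}b$, with an implied constant independent of $C_0$ and $C_1$.

### B.1 Construction

Take a connected cubic expander on $M$ vertices [20], with edge set $E$. For an absolute constant $\kappa\in(0,1)$, deleting any set $E'$ of at most $\kappa M$ edges leaves a component $C(E')$ with more than $M/2$ vertices. This component can only shrink as $E'$ grows. In this appendix, $d=\lfloor\kappa M/9\rfloor$. Orient the edges, fix a vertex $o$, and write $\operatorname{div}$ for outflow minus inflow.

Give each edge $f$ digits $u_{f,0},\dots,u_{f,H-1}$, and each vertex $v$ carries $c_{v,1},\dots,c_{v,H-1}$. Each of these is an integer in $[-3,3]$, encoded as half the sum of six signs. Collect all the signs in $\zeta\in\{\pm1\}^J$, where $J\le M^3$. Set $c_{o,0}=1$, $c_{v,0}=0$ for $v\ne o$, and $c_{v,H}=0$ for all $v$.

For $k=(v,i)$ with $0\le i<H$, define the affine function

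$$g_k(\zeta)=\operatorname{div}u_{\cdot,i}(v)+c_{v,i}-2c_{v,i+1}.$$

There are at most $M^3$ such functions. Each depends on a set $J_k$ of at most $30$ signs and satisfies $|g_k|\le18$. The equations $g_k=0$ describe, digit by digit, a flow that loses one unit at $o$ and is conserved elsewhere. They are inconsistent, because

$$\sum_{v,i}2^ig_{v,i}=1\quad\text{identically on }\mathbb R^J.\tag{13}$$

Choose sets $I_k\subseteq[M]$ of at most $\lceil40\ln M\rceil$ coordinates, and put $U(\xi',\xi)=\{k:\xi'_{I_k}=\xi_{I_k}\}$. We require that

$$\|\xi'-\xi\|_1\ge M/10\quad\Longrightarrow\quad|U(\xi',\xi)|\le d/60.\tag{14}$$

Independent uniformly random coordinates achieve this. For a fixed set of at least $M/10$ differing coordinates, each $k$ lies in $U$ with probability at most $M^{-4}$. So (14) fails for that set with probability at most $M^{-d/60}<2^{-M}$, and a union bound applies.

The first-stage variables are $x_{k,a,w}\in[0,1]$, for $a\in[m]^{J_k}$ and $w\in\{0,1\}^{I_k}$. The second-stage variables are $y_0\in[0,1]$ and $y_{j,l}\in[-1,1]$, for $j\in[J]$ and $l\in[m]$. Obtain $g_{k,a}(y)$ from $g_k$ by replacing $\zeta_j$ with $y_{j,a_j}$ and multiplying the constant term by $y_0$. Define

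$$\mathcal Q(x,\xi)=\min\big\{1-y_0:\ |g_{k,a}(y)|\le18\,(x_{k,a,w}+\|\xi_{I_k}-w\|_1)\ \text{ for all }k,a,w\big\}.\tag{15}$$

This linear program has polynomial size. The point $y=0$ is feasible, so $\mathcal Q\in[0,1]$.

To obtain complete recourse, add a common slack variable to all inequalities. The dual vertices do not depend on $(x,\xi)$ and have polynomial bit length. A slack price of polynomial bit length therefore leaves $\mathcal Q$ unchanged.

For $\alpha\in[m]^J$, identity (13) gives

$$\mathcal Q(x,\xi')\ge1-9n\sum_kx_{k,\alpha_{J_k},\xi'_{I_k}}.$$

For tables $\beta_j:[m]\to\{\pm1\}$, write $\beta(\alpha)=(\beta_j(\alpha_j))_j$. Define $x^{\xi,\beta}_{k,a,w}=1$ if $w=\xi_{I_k}$ and $g_k(\beta(a))\ne0$, and let all other entries be zero. Then $y_0=1$, $y_{j,l}=\beta_j(l)$ is feasible, so $\mathcal Q(x^{\xi,\beta},\xi)=0$. The slack matrix of Lemma 1 is

$$S(\xi',\alpha;\xi,\beta)=9n\,\big|\{k\in U(\xi',\xi):g_k(\beta(\alpha))\ne0\}\big|+\Delta(\xi',\xi).\tag{16}$$

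### B.2 Two technical lemmas

For $I\subseteq[J]$, write $\chi_I(\zeta)=\prod_{j\in I}\zeta_j$. The number of such monomials of degree at most $2d$ is $\lesssim1$. For a set $U$ of indices $k$, let $N_U(\zeta)$ be the indicator that $g_k(\zeta)=0$ for all $k\in U$.

**Lemma 4 (Smoothing).** Let $A(\alpha)\succeq0$ and $\operatorname{tr}A(\alpha)\le\theta$ for all $\alpha\in[m]^J$. There are tables $\beta_j$, each taking both values equally often, and matrices $R_I$ with $\|R_I\|_{\rm op}\le\sqrt\theta\,m^{-|I|/4}$, such that for uniform $\alpha$ and every $\zeta$,

$$\mathbb E[A(\alpha)\mid\beta(\alpha)=\zeta]=R(\zeta)^\top R(\zeta),\qquad R(\zeta)=\sum_I\chi_I(\zeta)R_I.$$

**Proof.** Put $\lambda=m^{1/4}$. First consider one coordinate, with matrices $G(l)\succeq0$ for $l\in[m]$ and mean $\bar G$. For a uniformly random balanced table $\beta$, let $G_\pm=\bar G\pm\tilde G$ be the means of $G$ over $\beta^{-1}(\pm1)$. Distinct entries of $\beta$ have covariance $-1/(m-1)$, so

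$$(m-1)\,\mathbb E_\beta\|\tilde G\|^2=\mathbb E_l\|G(l)\|^2-\|\bar G\|^2.$$

Write $G_\pm^{1/2}=X\pm Y$, so that $X^2+Y^2=\bar G$. Define the block matrix $G'=[X,\ \lambda Y]^\top[X,\ \lambda Y]$.

Let $a_i$ and $b_l$ be the eigenvalues of $G_+^{1/2}$ and $G_-^{1/2}$, and let $w_{il}$ be the squared inner products of their eigenvectors. Then

$$\operatorname{tr}(\bar GY^2)=\tfrac18\sum_{i,l}(a_i^2+b_l^2)(a_i-b_l)^2w_{il}\le\tfrac18\sum_{i,l}(a_i^2-b_l^2)^2w_{il}=\tfrac12\|\tilde G\|^2.$$

Since $Y^2\preceq\bar G$, we also have $\operatorname{tr}Y^4\le\operatorname{tr}(\bar GY^2)$. Therefore

$$\|G'\|^2=\|\bar G+(\lambda^2-1)Y^2\|^2\le\|\bar G\|^2+(m-1)\|\tilde G\|^2.$$

Hence $\mathbb E_\beta\|G'\|^2\le\mathbb E_l\|G(l)\|^2$. Moreover, $G_\pm=\sum_{i,i'\in\{0,1\}}(\pm\lambda^{-1})^{i+i'}G'_{ii'}$ is a linear function of the blocks of $G'$.

Apply this step to coordinates $1,\dots,J$ in turn, starting from $A$. At each step, fix a table that does not increase the squared norm averaged over the remaining coordinates. The result is one positive semidefinite matrix $G$, with blocks $G_{II'}$ and $\|G\|\le\theta$, such that

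$$\mathbb E[A(\alpha)\mid\beta(\alpha)=\zeta]=\sum_{I,I'}\lambda^{-|I|-|I'|}\chi_I(\zeta)\chi_{I'}(\zeta)\,G_{II'}.$$

Take $R_I$ to be $\lambda^{-|I|}$ times the column block $I$ of $G^{1/2}$. ∎

**Lemma 5 (Approximate pseudo-expectation).** There are $\eta\lesssim1/n$ and a linear functional $\mathcal L$ on polynomials in $\zeta$ of degree at most $2d$ such that:

(a) $\mathcal L(1)=1$ and $|\mathcal L(\chi_I)|\lesssim1$;

(b) $|\mathcal L(\chi_I(1-N_U))|\le\eta$ whenever $|I|+30|U|\le2d$;

(c) the matrix $\Sigma=(\mathcal L(\chi_I\chi_{I'}))_{|I|,|I'|\le d}$ has no eigenvalue below $-\eta$.

**Proof.** *Definition of $\mathcal L$.* Represent elements of $\mathbb Z_n$ by integers in $(-n/2,n/2]$. A flow $z\in\mathbb Z_n^E$ determines the signs $\zeta(z)$ as follows. Let $u_{f,i}$ be the sign of $z_f$ times the $i$th binary digit of $|z_f|$. Let

$$c_{v,i+1}=\big\lfloor(\operatorname{div}u_{\cdot,i}(v)+c_{v,i})/2\big\rfloor\qquad(i<H-1),$$

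and encode these integers by any fixed rule. A digit depends on its edge, and a carry on the three edges at its vertex. Let $E(I)$ be the resulting set of at most $3|I|$ edges for the signs in $I$.

Let $\Lambda_v=\{z:\operatorname{div}z=e_v-e_o\text{ in }\mathbb Z_n\}$, and let $\mathbb E_v$ be the uniform average over $\Lambda_v$. Put

$$P(z)=\prod_{f\in E}\max\{0,\,1-4|z_f|/n\}.$$

Write $\gamma_\theta(z)=\exp(2\pi\mathrm i\,\theta^\top z/n)$ and $|\theta|=\sum_f|\theta_f|$. Each factor of $P$ is a Fejér-type kernel. Its Fourier coefficients are nonnegative, sum to $1$, equal $1/4$ at frequency $0$, and are at most $l^{-2}$ at frequency $l\ne0$. Thus $P=\sum_\psi\hat P(\psi)\gamma_\psi$, where $\hat P$ is a probability distribution with

$$\sum_\psi\hat P(\psi)\,|\psi|\le2H|E|=3HM.$$

Every character has mean $0$ or $1$ on the group $\Lambda_o$. Hence $p_0:=\mathbb E_oP^2\ge\hat P(0)^2=64^{-M}$. Define

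$$\mathcal L(\chi_I)=\mathbb E_{v(I)}[P^2\chi_I]/p_0,$$

where $v(I)\in C(E(I))$ is arbitrary and $v(\emptyset)=o$. This gives (a).

*Proof of (b).* Suppose that $|g|\le1$, that $g$ depends only on the edges in $E'$, and that $v,w\in C(E')$. Adding a unit flow along a path that avoids $E'$ maps $\Lambda_v$ bijectively to $\Lambda_w$. It fixes $g$ and changes $P^2$ by at most $8M/n$. Therefore

$$|\mathbb E_v[P^2g]-\mathbb E_w[P^2g]|\le8M/n.\tag{17}$$

Let $g=\chi_I(1-N_U)$, let $I^*=I\cup\bigcup_{k\in U}J_k$, and take $w\in C(E(I^*))$. Applying (17) to each monomial of $g$ gives $|\mathcal L(g)-\mathbb E_w[P^2g]/p_0|\lesssim1/n$.

If $(v,i)\in U$, then $E(I^*)$ isolates $v$, so $v\ne w$. For $z\in\Lambda_w$ with $P(z)\ne0$, the integer $\operatorname{div}z(v)+c_{v,0}$ is divisible by $n$ and smaller than $n$ in absolute value. It is therefore zero. All divisions defining the carries at $v$ are then exact, and $g_{v,i}=0$ for every $i$. Thus $P^2g$ vanishes on $\Lambda_w$, which proves (b).

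*Proof of (c).* Call $\theta$ and $\theta'$ equivalent if $\theta-\theta'=\nabla\phi$ for some vertex potential $\phi$ with values in $\mathbb Z_n$. We have $\mathbb E_v\gamma_\theta=0$ unless $\theta=\nabla\phi$. In that case $\gamma_\theta$ equals the constant $\exp(2\pi\mathrm i(\phi_v-\phi_o)/n)$ on $\Lambda_v$.

If $\nabla\phi$ agrees with $\psi$ outside $E'$, and $v,w\in C(E')$, then summing along a path gives

$$|\mathbb E_v\gamma_{\nabla\phi}-\mathbb E_w\gamma_{\nabla\phi}|\le2\pi|\psi|/n.\tag{18}$$

For $|I|\le d$, expand $\chi_I(\zeta(z))$ in characters supported on $E(I)$. By (18) with $\psi=0$, two equivalent such characters have the same constant ratio on all $\Lambda_v$ with $v\in C(E(I))$. On these sets we may therefore write

$$\chi_I=\sum_\theta a_{I,\theta}\gamma_\theta$$

with pairwise inequivalent $\theta$. Orthogonality gives $\sum_\theta|a_{I,\theta}|^2=1$.

Now group all pairs $(\theta,\psi)$ with $|\operatorname{supp}\theta|\le3d$ by the equivalence class $[\theta+\psi]$. In each group, choose a pair $(\theta^*,\psi^*)$ with $|\psi^*|$ minimal. Define the unit complex number

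$$\omega(\theta,\psi)=\mathbb E_w\gamma_{\theta+\psi-\theta^*-\psi^*}\qquad\text{for some }w\in C(\operatorname{supp}\theta\cup\operatorname{supp}\theta^*).$$

For two pairs in the same group and any $v\in C(\operatorname{supp}\theta\cup\operatorname{supp}\theta')$,

$$\big|\mathbb E_v\gamma_{\theta+\psi-\theta'-\psi'}-\omega(\theta,\psi)\overline{\omega(\theta',\psi')}\big|\le6\pi(|\psi|+|\psi'|)/n.\tag{19}$$

Indeed, delete all three supports, which contain at most $9d$ edges, and take a vertex of the remaining large component. If all three averages are taken at this vertex, the difference is zero. Moving them there costs at most the stated amount, by (18) and the minimality of $|\psi^*|$.

With orthonormal vectors $e_{[\cdot]}$ indexed by the classes, set

$$\Phi_I=\sum_{\theta,\psi}a_{I,\theta}\,\hat P(\psi)\,\omega(\theta,\psi)\,e_{[\theta+\psi]}.$$

Take $v\in C(E(I)\cup E(I'))$, and expand both $\mathbb E_v[P^2\chi_I\chi_{I'}]$ and $\langle\Phi_I,\Phi_{I'}\rangle$. Only pairs in the same group contribute to either. For fixed $\psi$ and $\psi'$, the contributing pairs $(\theta,\theta')$ form a matching, so $\sum|a_{I,\theta}a_{I',\theta'}|\le1$.

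By (19), the two quantities differ by at most $36\pi HM/n$. Together with (17), this shows that $\Sigma$ is entrywise $\lesssim1/n$ away from the Gram matrix of the vectors $\Phi_I/\sqrt{p_0}$. The order of $\Sigma$ is $\lesssim1$, so (c) follows. ∎

### B.3 Proof of Theorem 3

Suppose that (15) has a $\rho$-reformulation of size at most $2^{M/8}$ with $\rho=M^M$. By Lemma 1, the matrix (16) has a psd factorization of order $r\le2^{M/5}$.

A finite matrix with entries at most $s$ and a psd factorization of order $r$ has such a factorization with all operator norms at most $\sqrt{rs}$ [21, Theorem 6]. The entries of (16) are $\lesssim n$. After rescaling, we may therefore assume that $\|A(\xi',\alpha)\|_{\rm op}\le1$ and $\|B(\xi,\beta)\|_{\rm op}\lesssim n$.

*Step 1: low-degree square roots.* Apply Lemma 4 to the block-diagonal matrix $\bigoplus_{\xi'}A(\xi',\alpha)$, whose trace is at most $2^Mr$. Fix the resulting tables $\beta$, and let $R_I(\xi')$ be the columns of $R_I$ belonging to $\xi'$. For each pair $(\xi',\xi)$, put

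$$F_I=R_I(\xi')\,B(\xi,\beta)^{1/2},\qquad F(\zeta)=\sum_I\chi_I(\zeta)F_I.$$

Then $\|F_I\|\lesssim\sqrt n\,m^{-|I|/4}$. Averaging (16) over all $\alpha$ with $\beta(\alpha)=\zeta$ gives

$$\|F(\zeta)\|^2=9n\,\big|\{k\in U(\xi',\xi):g_k(\zeta)\ne0\}\big|+\Delta(\xi',\xi).\tag{20}$$

Let $F^0$ be the part of $F$ of degree at most $d/2$. If $C_1$ is large in terms of $C_0$, then $\sum_{i>d/2}(Jm^{-1/4})^i\le n^{-3/2}$. Hence

$$\max_\zeta\|F(\zeta)-F^0(\zeta)\|\lesssim1/n.\tag{21}$$

*Step 2: a nonnegative matrix of low rank.* Identify a polynomial of degree at most $d$ with its coefficient vector, and let $\|\cdot\|_2$ be the Euclidean norm of this vector. On polynomials with matrix coefficients, $\Sigma$ acts entrywise. Define

$$\Psi=\Sigma\,\big(|\Sigma|+n^{-1/2}\,\mathrm{Id}\big)^{-1/2}.$$

Considering each eigenvalue separately and using Lemma 5(c), we obtain

$$\|\Psi^2-\Sigma\|_{\rm op}\lesssim n^{-1/2},\qquad\|\Psi g\|_2\le n^{1/4}\|\Sigma g\|_2\quad\text{for all }g.\tag{22}$$

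Set

$$Z(\xi',\xi)=\|\Psi F^0\|_2^2=\sum_{|I|,|I'|\le d/2}(\Psi^2)_{II'}\operatorname{tr}\big(R_I(\xi')^\top R_{I'}(\xi')\,B(\xi,\beta)\big).$$

This matrix is nonnegative. It is linear in $B(\xi,\beta)$, so its rank is at most $r^2$.

*Step 3: the off-diagonal entries.* By the Gilbert–Varshamov bound, there is a set $\Pi\subseteq\{0,1\}^M$ of at least $2^{M/2}$ points with pairwise distances at least $M/10$. Take distinct $\xi',\xi\in\Pi$, and put $N=N_{U(\xi',\xi)}$. By (14), $N$ depends on at most $d/2$ signs. Both $NF^0$ and $(1-N)F^0$ thus have degree at most $d$.

Lemma 5(b) and the bound on $\|F_I\|$ give $\|\Sigma((1-N)F^0)\|_2\lesssim n^{-1/2}$. By (22),

$$\|\Psi((1-N)F^0)\|_2\lesssim n^{-1/4}.$$

Wherever $N=1$, equation (20) gives $\|F\|^2=\Delta\lesssim1$. By (21), the polynomial $\|NF^0\|^2-\Delta N$ is therefore $\lesssim1/n$ in absolute value on the whole cube, and $\|NF^0\|_2\lesssim1$. Parts (a) and (b) of Lemma 5 now give

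$$\big|\mathcal L(\|NF^0\|^2)-\Delta\big|\lesssim1/n .$$

Since $\mathcal L(\|NF^0\|^2)=\langle NF^0,\Sigma(NF^0)\rangle$, estimate (22) yields

$$\big|\,\|\Psi(NF^0)\|_2^2-\Delta\big|\lesssim n^{-1/2}.$$

Combining the two parts of $F^0$, we get $|Z(\xi',\xi)-\Delta(\xi',\xi)|\lesssim n^{-1/4}$. For large $C_0$, this is below $2^{-M-1}$. Lemma 2 then gives $r^2\ge2^{M/2}-M-1$, which contradicts $r\le2^{M/5}$. ∎
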